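# A Two-Row Proof of the Distributable Search Tree Theorem for Correlated Association Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morishita and Nakaya search for the association rule of maximum chi-squared value by rewriting conjunctions with three operations: replacement, insertion and deletion. Their main theorem says that, from any initial conjunction, every conjunction is reached by exactly one sequence of operations, and that this sequence is a shortest path. We prove it without their induction and its six cases. A sequence is a table with two sorted rows, the tests removed and the tests added, so the target determines it. We bound deletions by the length of the list, as their own examples do. We also give short proofs, without convexity, of their other two theorems: the NP-hardness of the problem and the bound used for pruning.

## 1 Introduction

Mining a database for its best rule means searching an exponentially large space. When several processors share the search, none should repeat another's work, yet a common record of visited rules is expensive to keep. The record is unnecessary if each rule can be generated in only one way. Morishita and Nakaya [9] designed such a scheme. This paper gives a simpler proof that it is correct.

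### Association Rules

An association rule $X \Rightarrow Y$ relates two tests on the records of a database [1]. In [9], $Y$ is fixed, and one seeks the conjunction $X$ whose chi-squared value with $Y$ is largest. The search starts from a promising conjunction and moves outward by replacing, inserting or deleting one test at a time, subject to a few preconditions.

The main theorem [9, Theorem 3.1] states that these moves reach each conjunction exactly once, in as few steps as unrestricted moves would need. The moves therefore form a tree, whose subtrees can be handed to different processors.

### Motivating Example

**Example 1.1** Start from $t_1\wedge t_2\wedge t_3\wedge t_4$, and let the target be $t_2\wedge a_1\wedge a_2$, where $a_1<a_2$. Write the tests that must leave above the tests that must enter, sorting each row and aligning it to the left:

$$
\begin{array}{l|ccc}
\text{removed} & t_1 & t_3 & t_4\\
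\text{added} & a_1 & a_2 & -
\end{array}
$$

The columns describe two replacements and a deletion. With $\bigcirc$ marking an open position, they give

$$
[t_1,t_2,t_3,t_4]\to[a_1,t_2,t_3,t_4]\to[a_1,t_2,a_2,t_4]\to[a_1,t_2,a_2,\bigcirc].
$$

Three tests have to leave, so no route is shorter. ∎

We will see that the preconditions of [9] say exactly that both rows are sorted and aligned to the left. Existence, uniqueness and the length of the sequence all follow from this.

### Related Work

The only earlier proof of the main theorem that we know is the original one. It is an induction on the number of positions at which two lists differ, with three cases in the base and three in the step. It takes the equality of that number with the graph distance as an observation, and leaves implicit why the last operation is forced. Our proof covers both points.

The operations and canonical lists are due to Morishita and Nakaya, who also describe the resulting sequence informally as a left-to-right scan. They drew on the enumeration methods of Avis and Fukuda; see [3]. Generating each set once by listing its elements in increasing order is the principle of Rymon's set-enumeration tree [11]. The formula for the edit distance between two sets is also known; see, for example, [5, Appendix A.2]. Our contribution is the observation that the preconditions split into two separate copies of Rymon's principle, one for each row.

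The other two theorems of [9] rest there on the convexity of the chi-squared function. NP-hardness is obtained by reference to an argument for entropy in [8]. Our reduction instead uses Angluin and Laird's encoding of vertices as positive records and edges as negative records [2], and makes the two classes equal in size. The pruning bound is also derived from convexity by Morishita and Sese [10], and from monotonicity properties by Hämäläinen [7]. Our proof of it is an algebraic variant of Hämäläinen's approach.

### Overview

Theorems carry the same numbers as in [9]. Section 2 defines the optimization problem and proves its hardness. Section 3 proves the main result, Theorem 3.1, and then the pruning bound. The proof of Theorem 3.1 uses no other result, and needs from Section 2 only the definition of a conjunction.

## 2 Preliminaries

### Records, Tests, and Conjunctions

A *record* assigns 0 or 1 to each attribute. A *primitive test*, or simply a *test*, has the form $C=0$ or $C=1$ for an attribute $C$. Fix a test $Y$ on one attribute, and call the remaining attributes *conditional*. A record is *positive* if it meets $Y$ and *negative* otherwise.

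A *conjunction* is any set of tests on conditional attributes. It may be empty, and it need not be satisfiable. A record meets a conjunction if it meets every member.

### Chi-squared Value

Let there be $n$ records, of which $m$ are positive, with $0<m<n$. Suppose that $x$ records meet the conjunction $X$ and that $y$ of these are positive. The chi-squared value of $X\Rightarrow Y$ is the sum of $(\text{observed}-\text{expected})^2/\text{expected}$ over the four cells of the contingency table of $X$ and $Y$. A cell's expected count is its row total times its column total divided by $n$. Every cell deviates from this by $\pm(y-mx/n)$, so

$$
\chi^2(x,y)=\frac{n\,(ny-mx)^2}{m(n-m)\,x(n-x)}. \tag{1}
$$

When $x=0$ or $x=n$ we have $ny=mx$, and we take the value to be 0.

**Theorem 2.1** Given a set of records, it is NP-hard to find a conjunction $X$ that maximizes the chi-squared value of $X\Rightarrow Y$ over all conjunctions.

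**Proof:** Computing the independence number of a graph is NP-hard [6]. Given a graph with $g\ge1$ vertices and $e$ edges, add $g$ disjoint copies of $K_4$ and $g+e$ isolated vertices. The new graph has $m=6g+e$ vertices and equally many edges. Its independence number $\alpha$ exceeds the original one by $2g+e$, so no degree is larger than $\alpha$.

Take a conditional attribute $C_u$ for each vertex $u$. Each vertex gives a positive record, equal to 1 at that vertex only. Each edge gives a negative record, equal to 1 at its two ends only. Thus $n=2m$.

Let $X$ be met by $y$ positive and $z$ negative records, and put $\delta=|y-z|$. We claim that $\delta\le\alpha$. If $X$ contains a test $C_u=1$, then $y\le1$ and $z\le\deg u$, and the claim holds. Otherwise $X=\{C_u=0: u\notin U\}$ for a vertex set $U$, which has $y$ vertices and spans $z$ edges. Discarding one end of each such edge leaves an independent set, so $y-z\le\alpha$. The complement of $U$ has $m-y$ vertices and spans at most $m-z$ edges, so likewise $z-y\le\alpha$.

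Both $x=y+z$ and $n-x=(m-y)+(m-z)$ are at least $\delta$, so $x(n-x)\ge\delta(n-\delta)$. The chi-squared value is 0 if $\delta=0$, and otherwise (1) gives

$$
\chi^2(x,y)=\frac{n\delta^2}{x(n-x)}\le\frac{n\delta}{n-\delta}\le\frac{n\alpha}{n-\alpha}.
$$

Equality holds throughout when $U$ is a maximum independent set. The value of an optimal conjunction therefore determines $\alpha$. ∎

## 3 Branch-and-Bound Graph Search

### Search Space

Two conjunctions are *adjacent* if one arises from the other by removing one test, adding one test, or doing both. The *distance* between two conjunctions is the least number of edges on a path joining them in this graph.

Fix an initial conjunction $A=\{t_1,\dots,t_k\}$, where $k\ge0$. Call its members *old* and all other tests *new*. Fix also a total order $<$ on the tests, and a symbol $\bot$ below all of them.

### Canonical Lists

The *canonical list* of a conjunction $B$ is formed from $[t_1,\dots,t_k]$. First turn each $t_j\notin B$ into an open position $\bigcirc$. Then take the new tests of $B$ in increasing order, and put each in the leftmost open position, or append it if no position is open.

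### Rewriting Operations

A *state* is a tuple $\langle L,i,\mathit{max},\mathit{dmode}\rangle$, where $L$ is a list of tests and open positions. Write $\ell$ for the length of $L$, open positions included. The initial state is $\langle[t_1,\dots,t_k],1,\bot,0\rangle$. Table 1 gives the operations of [9]. In it, $x$ denotes a new test, $\ell$ is the length before the operation, and fields not mentioned are unchanged.

| Operation | Precondition on $j$ | Precondition on $x$ | Effect |
|---|---|---|---|
| Replacement | $i\le j\le\ell$ | $x>\mathit{max}$, $\mathit{dmode}=0$ | write $x$ at $j$; $i:=j+1$; $\mathit{max}:=x$ |
| Insertion | | $x>\mathit{max}$, $\mathit{dmode}=0$ | write $x$ at $\ell+1$; $i:=\ell+2$; $\mathit{max}:=x$ |
| Deletion | $i\le j\le\ell$ | | write $\bigcirc$ at $j$; $i:=j+1$; $\mathit{dmode}:=1$ |

Table 1: The Three Operations

**Remark.** In [9], one letter serves both for the length of the list and for a stored count of its tests. The two agree until the first deletion. After that, the precondition for deletion must refer to the length, since otherwise $[t_1,\bigcirc,\bigcirc]$ could not be reached from $[t_1,t_2,t_3]$. Figure 2 of [9] confirms this reading: it deletes from a list holding three tests when $i=4$.

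**Theorem 3.1** For every conjunction $B$, exactly one sequence of operations leads from the initial state to a list whose set of tests is $B$. This list is the canonical list of $B$. The length of the sequence is

$$d=\max\{|A\setminus B|,\ |B\setminus A|\},$$

which is the distance between $A$ and $B$.

**Proof:** Each operation advances $i$ to just past the position it writes, so any position $j$ with $i\le j\le\ell$ still holds $t_j$. Thus only old tests are removed, and only new tests are added. Encode a sequence as a two-row table with one column per operation, showing the test removed above the test added. Replacement, insertion and deletion are the columns

$$
\begin{pmatrix}t_j\\ x\end{pmatrix},\qquad
\begin{pmatrix}-\\ x\end{pmatrix},\qquad
\begin{pmatrix}t_j\\ -\end{pmatrix}.
$$

The preconditions concern the two rows separately.

- The next operation may remove $t_j$ exactly when $i\le j\le \ell$. This means that $j$ exceeds every index in the top row so far and that this row has no blank, since an insertion makes $i=\ell+1$ from then on.
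- It may add $x$ exactly when $x>\mathit{max}$ and $\mathit{dmode}=0$. This means that $x$ exceeds every test in the bottom row so far and that this row has no blank, since a deletion makes $\mathit{dmode}=1$ from then on.

Hence *a table of such columns is a valid sequence if and only if each row is strictly increasing and has blanks only at its right end.*

A sequence produces $B$ exactly when its rows hold $A\setminus B$ and $B\setminus A$. There is exactly one way to sort these two sets and align them to the left, and it has $d$ columns. It fills the vacated positions from left to right with the new tests in increasing order, appending any surplus tests and leaving any surplus positions open. This is the canonical list of $B$.

The sequence is a path of length $d$. Any path from $A$ to $B$ must remove all of $A\setminus B$ and add all of $B\setminus A$, while an edge removes at most one test and adds at most one. So no path is shorter. ∎

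### Distributable Search Tree

Make each sequence the parent of its extensions by one operation, and label it with the state in which it ends. This is the *distributable search tree*. By Theorem 3.1, every conjunction labels exactly one node, whose depth is its distance from $A$. Table 1 consults only $A$, the order and the current state, so a process can generate a subtree without knowing which nodes other processes have visited.

### Branch-and-Bound Heuristics

A subtree can be discarded if none of its nodes can beat the best value found so far. The following bound supplies this test. As before, $0<m<n$.

**Theorem 3.2** Let $v=\langle L,i,\mathit{max},\mathit{dmode}\rangle$ be a node, and let $P$ be the conjunction of the tests in positions $1,\dots,i-1$ of $L$. Suppose that $a$ records meet $P$, of which $b$ are positive. If the conjunction at a node of the subtree rooted at $v$ is met by $p$ records, of which $q$ are positive, then

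$$
\chi^2(p,q)\le\max\{\chi^2(b,b),\ \chi^2(a-b,0)\}.
$$

**Proof:** Positions before $i$ are never written again, so every conjunction in the subtree contains $P$. Hence $q\le b$ and $p-q\le a-b$. If $nq=mp$, then $\chi^2(p,q)=0$ and there is nothing to prove.

Suppose that $nq>mp$. Then $0<q\le p<n$, and (1) can be written as

$$
\chi^2(p,q)=\frac{n^3}{m(n-m)}\left(\frac qp-\frac mn\right)\left(\frac mn-\frac{m-q}{n-p}\right),
$$

with both parentheses positive. Since $q\le p$ and $q\le b\le m<n$,

$$
\frac qp\le\frac bb
\qquad\text{and}\qquad
\frac{m-q}{n-p}\ge\frac{m-q}{n-q}\ge\frac{m-b}{n-b}.
$$

So neither parenthesis decreases when $(p,q)$ is replaced by $(b,b)$, and $\chi^2(p,q)\le\chi^2(b,b)$.

If $nq<mp$, exchange the roles of positive and negative records. This preserves chi-squared values and reverses the sign of $nq-mp$, so the same argument gives $\chi^2(p,q)\le\chi^2(a-b,0)$. ∎

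## 4 Conclusion

The rewriting scheme of Morishita and Nakaya runs two set enumerations side by side, one over the tests to be removed and one over the tests to be added. Each conjunction appears once because a set can be sorted in only one way. It appears at the least possible depth because both enumerations advance at every step until one of them ends. The argument uses no property of the tests, so it applies to the subsets of any finite set.

## References

[1] R. Agrawal, T. Imielinski, and A. Swami. Mining association rules between sets of items in large databases. In *Proceedings of ACM SIGMOD*, pages 207–216, 1993.

[2] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2(4):343–370, 1988.

[3] D. Avis and K. Fukuda. Reverse search for enumeration. *Discrete Applied Mathematics*, 65:21–46, 1996.

[4] S. Brin, R. Motwani, and C. Silverstein. Beyond market baskets: Generalizing association rules to correlations. In *Proceedings of ACM SIGMOD*, pages 265–276, 1997. (Background on the chi-squared test in rule mining.)

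[5] L. Chang, X. Feng, X. Lin, L. Qin, and W. Zhang. Efficient graph edit distance computation and verification via anchor-aware lower bound estimation. arXiv:1709.06810, 2017.

[6] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness.* W. H. Freeman, 1979.

[7] W. Hämäläinen. General upper bounds for well-behaving goodness measures on dependency rules. arXiv:1405.1339, 2014.

[8] S. Morishita. On classification and regression. In *Proceedings of Discovery Science*, Lecture Notes in Artificial Intelligence 1532, pages 40–57, 1998.

[9] S. Morishita and A. Nakaya. Parallel branch-and-bound graph search for correlated association rules. In *Large-Scale Parallel Data Mining*, Lecture Notes in Artificial Intelligence 1759. Springer, 2000.

[10] S. Morishita and J. Sese. Traversing itemset lattices with statistical metric pruning. In *Proceedings of ACM PODS*, 2000.

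[11] R. Rymon. Search through systematic set enumeration. In *Proceedings of KR*, pages 539–550, 1992.
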